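# Information Theoretic Limits of Data Shuffling with Arbitrarily Coded Storage and Limited Download

Claude

*Autonomous unpublished manuscript*

**Abstract.** In data shuffling, a master repeatedly redistributes a data-set of $K$ batches among $K$ workers, each of which can store $s$ batches. With uncoded storage and integer $s$, the optimal worst-case communication is known to be $(K-s)/s$ batches. We prove matching lower bounds that allow nonlinear storage, transmissions and decoders.

Our main result places no restriction on how the storage is coded. It assumes that each worker can decode from a function of the transmission whose size exceeds the information the worker lacks by $o(1)$ batches. Every linear scheme meets this download condition. Under it, the optimal communication is $(1+o(1))(K-s)/s$ as $s\to\infty$, for both worst-case and uniformly random shuffles. The same holds if $s\to\infty$, $s=o(K)$, and no worker downloads more than one batch.

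We also find the exact worst-case tradeoff for every $K$ and $s$ in two settings: storage made of arbitrary functions of single batches, and unrestricted storage at the minimum possible download.

## I. Introduction

Distributed training divides a data-set among many workers and usually draws a new division before every pass. Each new division forces a master node to move almost the whole data-set. Spare storage at the workers reduces this cost, because one coded transmission can then serve several workers.

Attia and Tandon [1] asked for the information theoretic tradeoff between storage and worst-case communication. They determined it for $K=2$ and $K=3$ workers, in a model where each part of a worker's storage is a function of a single batch. Later work [3], [4] solved the problem for all $K$ when workers store raw bits. With room for an integer number $s$ of batches per worker, the answer is $(K-s)/s$ batches. Those converses count the bits held by each subset of workers, so they do not apply once the storage is coded.

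This paper treats coded storage by tracking one more resource: how much of the transmission a worker has to *download*. In a cluster, the master sends its transmission to a switch, and the switch forwards some function of it to each worker. Ordinary uncoded delivery uses at most one batch on each worker's link. We show that, for $1\ll s\ll K$, no code that respects this budget improves on $(K-s)/s$ by a constant factor. Our contributions are the following.

- **Arbitrary codes with limited download (Theorem 2).** Suppose that downloads exceed the information that workers lack by $o(1)$ batches, or that the worst-case download is within $o(1)$ of its minimum. Then the optimal communication is $(1+o(1))(K-s)/s$ as $s\to\infty$, uniformly in the number of workers and in the number and size of the data points. The storage may mix all data points nonlinearly.

- **Exact tradeoffs for every $K$ (Theorem 1).** We solve the model of [1], with arbitrary functions of single batches, for any number of workers. The same tradeoff holds for unrestricted storage when the download is minimal.

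- **Total link capacity (Corollary 1).** With no condition on the code, we determine the least total capacity of the master's link and $K$ equal worker links. The answer is exact for $s\ge\sqrt K+1$, and correct to within $o((K-s)/s)$ whenever $s\to\infty$.

We do not settle the case in which the code is nonlinear, the storage mixes batches, and the download is unlimited.

**Related Work:** Coded shuffling was introduced by Lee et al. [2]. For uncoded storage, Attia and Tandon [3] proved the worst-case lower bound for all $K$, and Elmahdy and Mohajer [4] gave a scheme that attains it. Our achievability is their scheme, and the new results here are the converses. The bounds for decentralized shuffling in [5], [6] also assume uncoded storage.

The closest converse for arbitrary codes concerns coded caching [7]. Yu, Maddah-Ali and Avestimehr [8] characterize that tradeoff within a factor of $2.00884$. For large libraries their bounds are exact when there are at most five users, when all caches together have room for at most one library, or when each has room for roughly half of it or more. Coded placement does help for some parameters [9]. Under our download condition, Proposition 1 removes the factor of two asymptotically in caching as well, provided there are at least as many files as users. A related download measure is studied in locally decodable index coding [10], where a receiver reads a subset of the transmitted symbols. We allow any function of them.

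Our proofs use several known tools. We optimize a functional of Gray–Wyner type [11] to obtain inequalities of the kind that characterize hypercontractivity [12]. We regularize it by an increment argument, as in the entropy form of the regularity lemma [13]. We use the conditional copies of Zhang and Yeung [14], which Tian [15] recently applied to obtain a tight converse for regenerating codes. Serving users one at a time and averaging over their demands follows [8]. Combining several transmissions in one bound follows [1], [16].

## II. System Model

The data-set $A$ consists of $N$ independent points, each uniform on $d$ bits. There are $K\ge2$ workers, and $K$ divides $N$. At time $t$, a shuffle partitions the points into equal batches $A_1^t,\dots,A_K^t$.

Entropies are measured in batches, that is, in units of $Nd/K$ bits. Thus $H(A_k^t)=1$ and $H(A)=K$. A storage of $S$ points corresponds to $s=KS/N\in[1,K]$.

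Worker $k$ stores a function $Z_k^t$ of $A$ such that
$$
H(Z_k^t)\le s,\qquad H(A_k^t\mid Z_k^t)=0 .
$$
Every function used at time $t$ may depend on the shuffles up to time $t$, but not on later ones. Shuffles do not depend on the values of the data.

### A. Data Delivery Phase

When the next shuffle is announced, the master transmits a function $X^{t+1}$ of $A$. Worker $k$ downloads a function $Y_k^{t+1}$ of this transmission and decodes its new batch:
$$
H(Y_k^{t+1}\mid X^{t+1})=0,\qquad H(A_k^{t+1}\mid Z_k^t,Y_k^{t+1})=0. \tag{1}
$$
The choice $Y_k^{t+1}=X^{t+1}$ gives the shared link of [1].

### B. Storage Update Phase

The new storage $Z_k^{t+1}$ is a function of $(Z_k^t,X^{t+1})$. The scheme in Section IV-A needs only $(Z_k^t,Y_k^{t+1})$, so the optimal tradeoffs below also hold under that stricter rule.

**Definition 1 (Communication and download).** The communication, download and excess download of a scheme are
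$$
R=\sup H(X^{t+1}),\qquad D=\sup H(Y_k^{t+1}),
$$
$$
D_{\rm ex}=\sup\big[H(Y_k^{t+1})-H(A_k^{t+1}\mid Z_k^t)\big].
$$
The suprema run over times, workers and sequences of shuffles.

**Definition 2 (Batch-separable storage).** The storage is batch-separable if $Z_k^t=(Z_{k,1}^t,\dots,Z_{k,K}^t)$, where each $Z_{k,i}^t$ is an arbitrary function of $A_i^t$ alone.

This is the storage model of [1], except that we do not require the spare space to be divided equally.

**Claim 1.** *If the storage and transmissions are linear over a finite field, then the downloads can be chosen so that $D_{\rm ex}=0$ and $D\le1$.*

*Proof.* Identify each variable with the space of linear forms that it spans. Choose forms $a_1,\dots,a_r$ in $A_k^{t+1}$ that are a basis of $A_k^{t+1}$ modulo $Z_k^t$. Decodability gives $a_i=z_i+y_i$ with $z_i\in Z_k^t$ and $y_i\in X^{t+1}$. The download $(y_1,\dots,y_r)$ satisfies (1), and its size is $H(A_k^{t+1}\mid Z_k^t)$. ∎

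## III. Main Results

Let $n=\min\{\lfloor s\rfloor,K-1\}$, and define
$$
R_{\rm u}(s)=\frac{K(2n+1-s)}{n(n+1)}-1,\qquad D_{\min}=\frac{K-s}{K-1}.
$$
The function $R_{\rm u}$ interpolates $(K-s)/s$ linearly between integers. Convexity, and a comparison at the endpoints of $[n,n+1]$, give
$$
\frac{K-s}{s}\le R_{\rm u}(s)\le\frac{K-s}{n}. \tag{2}
$$

**Theorem 1.** *Let $K\ge2$ and $1\le s\le K$.*

*(a) Every scheme with batch-separable storage has $R\ge R_{\rm u}(s)$.*

*(b) Every scheme has $D\ge D_{\min}$ and*
$$
R+\frac{(K-1)(K-2)}{n(n+1)}\,(D-D_{\min})\ \ge\ R_{\rm u}(s). \tag{3}
$$

*(c) For rational $s$ and suitably divisible $d$, the uncoded-storage scheme of [4] attains $R=R_{\rm u}(s)$, $D=D_{\min}$ and $D_{\rm ex}=0$.*

Taking limits for irrational $s$, the exact tradeoff is therefore $R_{\rm u}$, both for batch-separable storage and for arbitrary codes at minimum download. For $K=2,3$, multiplying by $N/K$ recovers the formulas of [1].

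When $s\ll K$, the bound (3) loses a constant factor by the time $D$ reaches one batch. Our main theorem removes this loss for large $s$.

**Theorem 2.** *For every $\varepsilon>0$ there are $s_0$ and $\eta>0$ such that the following holds for all $K,N,d$ and all $s\in[s_0,K]$. If a scheme satisfies*
$$
D_{\rm ex}\le\eta\qquad\text{or}\qquad D\le D_{\min}+\eta, \tag{4}
$$
*then*
$$
R\ \ge\ (1-\varepsilon)\,\frac{K-s}{s}.
$$
*The same bound holds for the mean of $H(X^{t+1})$ over a uniformly random shuffle, after any history.*

Theorem 1(c) and (2) show that this bound is asymptotically tight. Condition (4) covers every linear scheme, by Claim 1. When $s\le\eta K$ it also covers every scheme with $D\le1$, because $1-D_{\min}\le s/K$.

A network with one master link and $K$ equal worker links needs total capacity $R+KD$. For this cost, no condition on the scheme is needed.

**Corollary 1.** *If $s\ge\sqrt K+1$, every scheme has $R+KD\ge R_{\rm u}(s)+KD_{\min}$. For every $\varepsilon>0$ and all $s$ above a threshold depending only on $\varepsilon$, every scheme has*
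$$
R+KD\ \ge\ (1-\varepsilon)\frac{K-s}{s}+KD_{\min}.
$$

*Proof.* If $s\ge\sqrt K+1$, the coefficient in (3) is at most $K$, which proves the first statement. For the second, by (2) we may assume $R+KD<R_{\rm u}(s)+KD_{\min}$. Then $D<D_{\min}+1/n$, so Theorem 2 applies for large $s$. Add $KD\ge KD_{\min}$ to its conclusion. ∎

## IV. Proof of Theorem 1 (Exact Tradeoffs)

### A. Achievability

We restate the scheme of [4] in a form that shows its download. The case $s=K$ is trivial. First let $s<K$ be an integer, and let $N=K$.

**Placement.** A point currently assigned to worker $o$ is cut into $\binom{K-1}{s-1}$ equal pieces. The pieces are labelled by the $s$-subsets $T\subseteq[K]$ that contain $o$, and each is stored by the workers in its label. Every worker uses $1+(K-1)\frac{s-1}{K-1}=s$ batches of storage.

**Data Delivery.** Consider the point that worker $k$ must receive. Let $o_k$ be its current owner and $u_k(T)$ its piece with label $T$. Set $u_k(T)=0$ if $o_k\notin T$. Worker $j$ then knows $u_k(T)$ whenever $j\in T$.

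All sums in this subsection are modulo two. For a function $f$ on sets of a given size, define $(\partial f)(T)=\sum_{i\notin T}f(T\cup\{i\})$. Then $\partial\partial f=0$, since every term appears twice. On $(s+1)$-sets put $c(T)=\sum_{k\in T}u_k(T\setminus\{k\})$, and let $b=\partial c$. Expanding gives, for $|T|=s$,
$$
b(T)=\sum_{k=1}^K u_k(T)+\sum_{k\in T}(\partial u_k)(T\setminus\{k\}). \tag{5}
$$
The master sends $b(T)$ for $T\subseteq[K-1]$. These values determine all of $b$, because $\partial b=0$. The communication is at most
$$
\binom{K-1}{s}\Big/\binom{K-1}{s-1}=\frac{K-s}{s}.
$$

Worker $j$ downloads $b(T)$ for the sets with $j\in T$ and $o_j\notin T$. It knows every term of (5) except
$$
(\partial u_j)(T\setminus\{j\})=u_j\big((T\setminus\{j\})\cup\{o_j\}\big).
$$
These are exactly its missing pieces. Hence the excess download is zero, and the download is at most $\binom{K-2}{s-1}/\binom{K-1}{s-1}=D_{\min}$.

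**Storage Update.** When a point moves from $o$ to $j\ne o$, replace each label $T\not\ni j$ by $(T\setminus\{o\})\cup\{j\}$. Worker $o$ discards the relabelled pieces, and worker $j$ keeps the whole point. This restores the placement.

For general $N$, join the old and new owners of each point by an edge. The resulting bipartite multigraph is $(N/K)$-regular, so it splits into perfect matchings. Apply the scheme to each matching. For rational $s$, cut every point into two parts and use the schemes for $n$ and $n+1$ on them. Together with the converse below, this proves (c).

### B. Converse

Fix a time and a history, and write $W_j=A_j^t$ and $Z_j=Z_j^t$. A subscript $\le j$ denotes the first $j$ members of a sequence.

**Lemma 1.** *Every scheme satisfies*
$$
\sum_{j=1}^{K-1}H(Z_j\mid W_{\le j})\ \ge\ nK-\frac{n(n+1)}2(R+1). \tag{6}
$$

*Proof.* For $1\le m\le n$, let $X_m$ be the transmission that would be sent if the next shuffle gave each worker $j$ the batch $W_{j+m}$, with indices modulo $K$. When $j+m\le K$, decodability gives
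$$
\begin{aligned}
&H(Z_j\mid X_{\le m-1},W_{\le j+m-1})-H(Z_j\mid X_{\le m},W_{\le j+m})\\
&\qquad\ge I(Z_j;W_{j+m}\mid X_{\le m},W_{\le j+m-1})\\
&\qquad=H(W_{j+m}\mid X_{\le m},W_{\le j+m-1}).
\end{aligned}
$$
Sum over all these pairs $(j,m)$. For fixed $j$, the left side telescopes to at most $H(Z_j\mid W_{\le j})$. For fixed $m$, the right side sums to
$$
H(A\mid X_{\le m},W_{\le m})\ge K-m(R+1).
$$
Summing over $m$ gives (6). ∎

**Batch-separable storage.** The batches are independent, so $H(Z_j\mid W_{\le j})=\sum_{i>j}H(Z_{j,i})$ and $\sum_{i\ne j}H(Z_{j,i})\le s-1$. Add (6) to the same inequality with the workers numbered in reverse. This gives
$$
K(s-1)\ge 2nK-n(n+1)(R+1),
$$
which is (a).

**Arbitrary storage.** Worker $j$ could receive any batch next, so $H(W_i\mid Z_j)\le D$ for every $i$. By independence of the batches,
$$
I(Z_j;W_{\le j})\ge\sum_{i\le j}I(Z_j;W_i)\ge1+(j-1)(1-D).
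$$
Taking $j=K$ gives $D\ge D_{\min}$. The same inequality bounds the left side of (6) by
$$
\sum_{j=1}^{K-1}\big[s-1-(j-1)(1-D)\big]
=\frac{K(s-1)}2+\frac{(K-1)(K-2)}2(D-D_{\min}).
$$
Rearranging gives (3). ∎

## V. Proof of Theorem 2 (Arbitrary Codes)

### A. Reduction to One Shuffle

Theorem 2 follows from a statement about a single delivery.

**Proposition 1.** *For every $\varepsilon\in(0,1/2]$ there are $s_1$ and $\eta_1>0$ with the following property.*

*Let $A=(W_1,\dots,W_P)$ have independent, finite-valued components of unit entropy. Let $K\le P$, and let $Z_1,\dots,Z_K$ be functions of $A$ with $H(Z_k)\le\mu P$, where $\mu\le1$ and $\mu K\ge s_1$. For each injection $\sigma:[K]\to[P]$, let $X^\sigma$ be a function of $A$ and $Y_k^\sigma$ a function of $X^\sigma$, such that $(Z_k,Y_k^\sigma)$ determines $W_{\sigma(k)}$.*

*Write $\mathbb E$ for the average over $\sigma$. If*
$$
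\mathbb E\,H(Y_k^\sigma\mid Z_k,W_{\sigma(k)})\le\eta_1\quad\text{for every }k, \tag{7}
$$
*then $\mathbb E\,H(X^\sigma)\ge(1-3\varepsilon)(1-\mu)/\mu$.*

This is also a converse for coded caching with $P\ge K$ files. There the scheme of [7] has rate $(1+o(1))(1-\mu)/\mu$ as $\mu K\to\infty$.

In this setting, subadditivity gives
$$
\mathbb E\,H(W_{\sigma(k)}\mid Z_k)\ge H(A\mid Z_k)/P\ge1-\mu. \tag{8}
$$

*Proof of Theorem 2 from Proposition 1.* Fix the history and the unordered collection $W_1,\dots,W_K$ of new batches. A uniformly random shuffle assigns them by a uniform permutation $\sigma$. Take $P=K$ and $\mu=s/K$. Decodability gives
$$
H(Y_k^\sigma\mid Z_k,W_{\sigma(k)})=H(Y_k^\sigma\mid Z_k)-H(W_{\sigma(k)}\mid Z_k).
$$
The right side is at most $D_{\rm ex}$. By (8), its mean is also at most $D-1+s/K\le D-D_{\min}+1/K$. So either condition in (4) implies (7), if $\eta=\eta_1/2$ and $s_0=\max\{s_1,2/\eta_1\}$. Apply the proposition, average over the collections of batches, and rescale $\varepsilon$. ∎

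**Remark 1 (Idea of the converse).** The usual argument reveals the workers' whole storage, one worker after another. After about $1/\mu$ workers, everything may be known. These workers may contribute only half a batch each on average, which loses a factor of two.

We instead reveal only information that is shared by about $\lambda$ of the workers considered so far. A potential function shows that each unit of the transmission is then counted at most $\lambda+1$ times. Most of the revealed information is chosen before the shuffle and is paid for by the storage constraint. The rest is a small correction, chosen as the assignments are revealed.

All auxiliary variables below are finite-valued and may use additional randomness. A *chain* is a sequence $F_1,\dots,F_L$, jointly distributed with $A$, in which each member is a function of the next. We take $F_0$ to be constant.

We use the following fact twice. If $F$ is a function of $F'$, and $V-(A,F)-F'$ is a Markov chain, then
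$$
I(V;A\mid F')\le I(V;A\mid F). \tag{9}
$$
Indeed, $H(V\mid F')\le H(V\mid F)$, while $H(V\mid A,F')=H(V\mid A,F)$.

### B. Layering the Storage

Let $\theta\le1/2$ be the reciprocal of an integer, and let $\Delta>0$. Both are chosen in Section V-E. Put
$$
L=\theta^{-2},\qquad p_\tau=\frac1{\tau\theta}.
$$

**Lemma 2.** *There is an integer $J_0=J_0(\theta,\Delta)$ with the following property. Given $J_0$ functions $C_i$ of $A$ with $H(C_i)\le\nu P$, there are disjoint index sets $\mathcal B_1,\dots,\mathcal B_L$ of a common size $m\ge1$ and a chain $F_1,\dots,F_L$ such that*
$$
\sum_{\tau=1}^Lp_\tau\, I(F_\tau;A\mid F_{\tau-1})\le(\nu+\Delta)P, \tag{10}
$$
*and, for all $b,\tau\in[L]$ and every auxiliary variable $V$,*
$$
\frac1m\sum_{i\in\mathcal B_b}I(V;C_i\mid F_\tau)\le\frac{p_\tau}{1-\theta}\,I(V;A\mid F_\tau)+\Delta P. \tag{11}
$$

*Proof.* For an index set $\mathcal S$ and a chain $F$, define
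$$
\Gamma_{\mathcal S}(F)=\sum_{\tau=1}^L\theta^\tau\Big[\frac1{|\mathcal S|}\sum_{i\in\mathcal S}I(F_\tau;C_i)-p_\tau I(F_\tau;A)\Big].
$$
Let $\Gamma(\mathcal S)$ be its supremum over chains. Then $0\le\Gamma(\mathcal S)\le P$. Set
$$
\delta=\frac{\Delta\theta^L}{2L},\qquad J_0=L^{\lfloor1/\delta\rfloor+1}.
$$

Start with the set $\mathcal S$ of all $J_0$ indices, and split it into $L$ equal blocks. If some block $\mathcal B$ has $\Gamma(\mathcal B)>\Gamma(\mathcal S)+\delta P$, replace $\mathcal S$ by $\mathcal B$ and repeat. There are at most $\lfloor1/\delta\rfloor$ replacements, so a split is always possible. We end with a set $\mathcal S$ whose blocks all satisfy $\Gamma(\mathcal B_b)\le\Gamma(\mathcal S)+\delta P$.

Choose $F$ with $\Gamma_{\mathcal S}(F)\ge\Gamma(\mathcal S)-\delta P$. Since $\Gamma_{\mathcal S}(F)$ is the average of the $\Gamma_{\mathcal B_b}(F)$, the nonnegative numbers $\Gamma(\mathcal B_b)-\Gamma_{\mathcal B_b}(F)$ sum to at most $2L\delta P$. Hence
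$$
\Gamma(\mathcal B_b)-\Gamma_{\mathcal B_b}(F)\le\Delta\theta^LP\quad\text{for every }b. \tag{12}
$$

To prove (10), replace the single member $F_\tau$ by $F_{\tau-1}$. The result is a chain, so $\Gamma_{\mathcal S}$ increases by at most $\delta P$. Therefore
$$
p_\tau I(F_\tau;A\mid F_{\tau-1})\le\frac1{|\mathcal S|}\sum_{i\in\mathcal S}I(F_\tau;C_i\mid F_{\tau-1})+\delta\theta^{-L}P.
$$
Sum over $\tau$ and use $I(F_L;C_i)\le\nu P$.

Inequality (11) involves only the law of $(V,A,F_\tau)$, so we may assume that $V-(A,F_\tau)-F_L$ is a Markov chain. Replace $F_u$ by $(F_u,V)$ for every $u\ge\tau$. By (9) and $p_u\le p_\tau$, this increases $\Gamma_{\mathcal B_b}$ by at least
$$
\theta^\tau\Big[\frac1m\sum_{i\in\mathcal B_b}I(V;C_i\mid F_\tau)-\frac{p_\tau}{1-\theta}I(V;A\mid F_\tau)\Big].
$$
Comparison with (12) gives (11). ∎

We apply the lemma to teams of workers. Let
$$
g=\lceil\varepsilon/\mu\rceil,\qquad\nu=g\mu .
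$$
If $\mu\ge\varepsilon$ then $g=1$, and otherwise $g\le2\varepsilon/\mu$. In both cases $\varepsilon\le\nu\le1$. Consequently $K/g\ge\mu K\ge s_1$ and $g/P\le1/s_1$.

We will take $s_1\ge J_0$, so there are $J_0$ disjoint teams of $g$ workers. Let $C_i$ be the joint storage of team $i$. Then $H(C_i)\le\nu P$.

Apply Lemma 2, and renumber the selected teams as $1,\dots,J$, block by block, where $J=Lm\le J_0$. Neither these teams nor the chain $F$ depend on $\sigma$.

### C. Revealing the Shuffle

Fix $\sigma$ and drop it from the notation. Let $B_i$ be the $g$ batches assigned to team $i$, let $\bar Y_i$ be the team's joint download, and put $Q_i=(C_i,B_i)$. Define
$$
\lambda=\frac{m}{\theta(1-\theta)^2}.
$$

We construct corrections $G_1,\dots,G_J$ in order. Let $U_0$ be constant. For $j\in\mathcal B_\tau$, write
$$
U_j^-=(F_\tau,G_1,\dots,G_{j-1}),\qquad U_j=(U_j^-,G_j).
$$
Consider the functional
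$$
v_j(V)=\sum_{i\le j}I(V;Q_i\mid U_j^-)-\lambda I(V;A\mid U_j^-).
$$
Its supremum is finite and nonnegative. Choose $G_j$ so that
$$
v_j(G_j)\ge0,\qquad v_j(G_j)\ge\sup_Vv_j(V)-g\eta_1 .
$$
Generate $G_j$ from $(A,U_j^-)$ with fresh randomness.

Inductively, this optimization depends only on the assignments of teams $1,\dots,j$. We make one choice for each such list of assignments. It follows that **the law of $(A,U_j^-)$ depends only on the assignments of the teams before $j$**.

Comparing $v_j(G_j,V)$ with $v_j(G_j)$ shows that, for every $V$,
$$
\sum_{i\le j}I(V;Q_i\mid U_j)\le\lambda I(V;A\mid U_j)+g\eta_1. \tag{13}
$$
This also holds trivially for $j=0$.

The next lemma shows that the corrections reveal little about the data.

**Lemma 3.** *For every $\sigma$ and $\tau$,*
$$
\gamma_\tau:=I(G_{\le\tau m};A\mid F_\tau)\le L\theta^{-L}(\Delta P+g).
$$

*Proof.* Set $\gamma_0=0$. Let $G'$ collect the corrections before block $\tau$, and $G''$ those within it. By (9), $I(G';A\mid F_\tau)\le\gamma_{\tau-1}$. Summing the inequalities $v_j(G_j)\ge0$ over the block gives
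$$
\begin{aligned}
\lambda(\gamma_\tau-\gamma_{\tau-1})
&\le\lambda I(G'';A\mid F_\tau,G')\\
&\le\sum_{i\le\tau m}I(G'';Q_i\mid F_\tau,G')\\
&\overset{(a)}\le\sum_{i\le\tau m}\big[I(G',G'';C_i\mid F_\tau)+g\big]\\
&\overset{(b)}\le(1-\theta)\lambda\gamma_\tau+\tau m(\Delta P+g).
\end{aligned}
$$
Here $(a)$ uses $H(B_i)=g$. Step $(b)$ applies (11) to each of the first $\tau$ blocks and uses $\tau mp_\tau/(1-\theta)=(1-\theta)\lambda$.

Since $\tau m\le L\theta\lambda$, we obtain $\gamma_\tau\le\gamma_{\tau-1}/\theta+L(\Delta P+g)$. The claim follows because $\sum_{i=0}^{L-1}\theta^{-i}\le\theta^{-L}$. ∎

### D. Charging the Transmission

**Lemma 4.** *Let $e=g\eta_1+\sum_{i\le J}H(\bar Y_i\mid Q_i)$. For every $\sigma$,*
$$
(\lambda+1)H(X)\ \ge\ \sum_{j=1}^JH(\bar Y_j\mid U_{j-1})-(J+1)e. \tag{14}
$$

*Proof.* We first show that every random variable $U'$ satisfies
$$
\sum_{i\le j}I(\bar Y_i;U'\mid U_j)\le\lambda I(X;U'\mid U_j)+e. \tag{15}
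$$
Draw $V$ from the conditional law of $U'$ given $(X,U_j)$, using fresh randomness. Then $(V,X,U_j)$ has the same law as $(U',X,U_j)$, and $V-(X,U_j)-A$ is a Markov chain. Since $X$ is a function of $A$,
$$
I(V;A\mid U_j)=I(V;X\mid U_j)=I(U';X\mid U_j).
$$
Since $\bar Y_i$ is a function of $X$,
$$
I(\bar Y_i;U'\mid U_j)=I(\bar Y_i;V\mid U_j)\le I(Q_i;V\mid U_j)+H(\bar Y_i\mid Q_i).
$$
Summing over $i\le j$ and applying (13) proves (15).

Now define the potential
$$
\Phi_j=(\lambda+1)H(X\mid U_j)-\sum_{i\le j}H(\bar Y_i\mid U_j).
$$
Because $U_j$ is a function of $U_{j+1}$,
$$
\begin{aligned}
\Phi_j-\Phi_{j+1}={}&H(\bar Y_{j+1}\mid U_j)+(\lambda+1)I(X;U_{j+1}\mid U_j)\\
&-\sum_{i\le j+1}I(\bar Y_i;U_{j+1}\mid U_j).
\end{aligned}
$$
Bound the terms with $i\le j$ by (15), and the term with $i=j+1$ by $I(X;U_{j+1}\mid U_j)$. This gives
$$
\Phi_j-\Phi_{j+1}\ge H(\bar Y_{j+1}\mid U_j)-e .
$$
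Finally, $\Phi_0=(\lambda+1)H(X)$, and (15) with $U'=X$ gives $\Phi_J\ge-e$. Summing over $j$ proves (14). ∎

Hypothesis (7) gives
$$
\mathbb E\,e\le(J+1)g\eta_1. \tag{16}
$$
This is the only use of the download condition.

### E. Averaging over the Shuffle

Let $j\in\mathcal B_\tau$. The pair $(C_j,\bar Y_j)$ determines $B_j$, and $U_j^-$ determines $U_{j-1}$. Hence
$$
H(\bar Y_j\mid U_{j-1})\ge H(B_j\mid C_j,U_j^-).
$$

Fix the assignments of the teams before $j$. This fixes the law of $(A,C_j,U_j^-)$, while $B_j$ is a uniformly random set of $g$ unassigned batches. Han's inequality [17] states that a uniformly random $g$-subset of $r$ variables has mean entropy at least $g/r$ times their joint entropy, under any common conditioning. At most $Jg$ batches have been assigned, so
$$
\mathbb E\,H(\bar Y_j\mid U_{j-1})\ge\frac gP\Big[\mathbb E\,H(A\mid C_j,U_j^-)-Jg\Big]. \tag{17}
$$
Since $C_j$ is a function of $A$, we have $I(G_{\le j-1};A\mid C_j,F_\tau)\le\gamma_\tau$. Thus
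$$
H(A\mid C_j,U_j^-)\ge H(A\mid F_\tau)-H(C_j\mid F_\tau)-\gamma_\tau. \tag{18}
$$

Put $F_{L+1}=(F_L,A)$, and define the layer sizes
$$
\alpha_u=I(F_u;A\mid F_{u-1})/P,\qquad1\le u\le L+1.
$$
They are nonnegative and sum to one, and $H(A\mid F_\tau)=P\sum_{u=\tau}^L\alpha_{u+1}$. Applying (11) at each level $u\ge\tau$, with $V=F_{u+1}$, gives
$$
\begin{aligned}
\frac1m\sum_{j\in\mathcal B_\tau}H(C_j\mid F_\tau)
&=\sum_{u=\tau}^L\frac1m\sum_{j\in\mathcal B_\tau}I(F_{u+1};C_j\mid F_u)\\
&\le P\sum_{u=\tau}^L\frac{p_u\alpha_{u+1}}{1-\theta}+L\Delta P.
\end{aligned}
$$
Combine this with (17), (18), Lemma 3 and $g/P\le1/s_1$. We get
$$
\frac1{mg}\sum_{j\in\mathcal B_\tau}\mathbb E\,H(\bar Y_j\mid U_{j-1})\ \ge\ \sum_{u=\tau}^L\Big(1-\frac{p_u}{1-\theta}\Big)\alpha_{u+1}-\xi, \tag{19}
$$
where
$$
\xi=L\Delta+L\theta^{-L}\Big(\Delta+\frac1{s_1}\Big)+\frac{J_0}{s_1}.
$$

Sum (19) over $\tau$ and multiply by $\theta$. The term with index $u$ occurs $u$ times, and $u\theta p_u=1$. Therefore
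$$
\frac{\theta}{mg}\sum_{j=1}^J\mathbb E\,H(\bar Y_j\mid U_{j-1})\ \ge\ \sum_{u=1}^{L+1}u\theta\,\alpha_u-\theta-\frac1{1-\theta}-L\xi. \tag{20}
$$

The storage bound (10), together with $p_{L+1}\le\theta$, gives $\sum_{u=1}^{L+1}\alpha_u/(u\theta)\le\nu+\Delta+\theta$. By the Cauchy–Schwarz inequality,
$$
\sum_{u=1}^{L+1}u\theta\,\alpha_u\ge\frac1{\nu+\Delta+\theta}. \tag{21}
$$

Given $\theta$, we choose the other constants in the following order.

1. Take $\Delta\le\theta$ so small that $L^2(1+\theta^{-L})\Delta\le\theta$. This fixes $J_0$.
2. Take $s_1\ge J_0$ so large that $L(L\theta^{-L}+J_0)/s_1\le\theta$. Then $L\xi\le2\theta$.
3. Take $\eta_1=\theta/(J_0+1)^2$.

Write $\bar R=\mathbb E\,H(X^\sigma)$. Since $\theta(\lambda+1)/m\le(1-\theta)^{-2}+\theta$, inequalities (14), (16), (20) and (21) yield
$$
\big((1-\theta)^{-2}+\theta\big)\frac{\bar R}{g}\ \ge\ \frac1{\nu+2\theta}-\frac1{1-\theta}-4\theta .
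$$
As $\theta\to0$, the resulting lower bound on $\bar R/g$ tends to $1/\nu-1$, uniformly for $\nu\in[\varepsilon,1]$. We can therefore choose $\theta$, depending only on $\varepsilon$, so that $\bar R/g\ge1/\nu-1-\varepsilon^2$. Equivalently,
$$
\bar R\ge\frac1\mu-g(1+\varepsilon^2). \tag{22}
$$

Let $\rho=(1-\mu)/\mu$. There are three cases.

- **Case 1: $\mu<\varepsilon$.** Here $g(1+\varepsilon^2)\le1+\varepsilon/\mu+2\varepsilon^3/\mu\le1+3\varepsilon/(2\mu)$, and $1/\mu\le2\rho$. So (22) gives $\bar R\ge(1-3\varepsilon)\rho$.

- **Case 2: $\varepsilon\le\mu\le1-\varepsilon$.** Here $g=1$ and $\rho\ge\varepsilon$. So (22) gives $\bar R\ge\rho-\varepsilon^2\ge(1-\varepsilon)\rho$.

- **Case 3: $\mu>1-\varepsilon$.** Decodability and (8) give $\bar R\ge1-\mu\ge(1-\varepsilon)\rho$.

This proves Proposition 1, and with it Theorem 2. ∎

## VI. Conclusions

We showed that the uncoded tradeoff is exact for any number of workers if the storage is batch-separable or the download is minimal. For unrestricted nonlinear storage, $(K-s)/s$ remains asymptotically optimal as $s\to\infty$ under the download condition (4). So for $1\ll s\ll K$, a scheme that improves on it by a constant factor must be nonlinear, must mix batches in storage, and must make some worker download more than a whole batch.

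Two questions remain. The first is whether Theorem 2 holds without (4), which enters our proof only through the error term of Lemma 4. The second is quantitative: the increment argument makes $s_0$ and $1/\eta$ doubly exponential in a power of $1/\varepsilon$, so Theorem 2 gives no useful numerical bound for small systems.
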